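# How Angles Force a Circle: A Short Proof of Rank-2 Collapse on Cycle Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does cross-entropy arrange the tied embeddings of a cycle in a plane, however many dimensions are available? Behnia & Thrampoulidis (2026) proved that it does, using a symmetry reduction, the KKT conditions, and a sharp trigonometric estimate with its equality cases. We give a shorter proof of their full theorem. The eigenvalues of the predicted transition matrix are inner products along a chain of unit vectors, so the triangle inequality for angles bounds all of them at once. One application of Jensen's inequality then gives both optimality and uniqueness.

## 1 Introduction

Embeddings learned from co-occurrence data have long been understood through the spectra of the underlying statistics (Levy & Goldberg, 2014). A more recent line of work describes the geometry selected by the cross-entropy (CE) loss (Papyan et al., 2020; Zhao et al., 2024), and asks how symmetries of the data pass to the representations (Karkada et al., 2026; Du et al., 2026).

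For models trained on the edges of a graph, Noroozizadeh et al. (2025) observed that embeddings capture global structure even without a rank constraint. Behnia & Thrampoulidis (2026, Thm. 5.3) explained this on the cycle: up to a constant shift, the optimal tied logits have rank 2, and the embeddings form a regular polygon.

Their proof, the only one we know, first averages over rotations and reflections to show that minimizers are circulant. It then writes the KKT conditions in the Fourier basis and excludes the higher modes using

$$1-\cos(mk\theta)\le\frac{1-\cos(m\theta)}{1-\cos\theta}\,\big(1-\cos(k\theta)\big),\qquad \theta=2\pi/n, \tag{1}$$

together with its equality cases. This estimate (their Lem. A.1) is the technical core. It is proved by reducing to a ratio of sines and treating two ranges separately, one by a logarithmic derivative and the other by Jordan's inequality.

We keep their candidate solution and their dual matrix, and simplify the argument in two ways. (i) The triangle inequality for angles replaces (1), so no pointwise estimate is needed. (ii) Jensen's inequality compares the candidate directly with every feasible matrix, and its equality case gives uniqueness. This removes the symmetry reduction, the appeal to KKT necessity, and the need for strict spectral bounds.

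Secs. 2 and 3 fix notation and recall two elementary facts. Sec. 4 illustrates the idea on one Fourier mode, and Sec. 5 states the theorem. The complete proof is in App. A.

## 2 Setup

Fix $n\ge5$, put $\theta=2\pi/n$, and index the nodes by the integers modulo $n$.

**Definition 2.1** (Cycle targets). The label matrix $\mathbf Y\in\mathbb R^{n\times n}$ is half the adjacency matrix of the cycle: $\mathbf Y_{ij}=1/2$ if $i-j\equiv\pm1$, and $\mathbf Y_{ij}=0$ otherwise.

Let $\mathbb S(\mathbf L)_{ij}=e^{\mathbf L_{ij}}/\sum_r e^{\mathbf L_{rj}}$ be the column-wise softmax, and let $\langle\cdot,\cdot\rangle$ be the entrywise inner product. The columns of $\mathbf Y$ sum to one, so the CE loss is

$$\mathcal L(\mathbf L)=-\sum_{i,j}\mathbf Y_{ij}\log\mathbb S(\mathbf L)_{ij}=\sum_j\log\sum_i e^{\mathbf L_{ij}}-\langle\mathbf Y,\mathbf L\rangle. \tag{2}$$

The **tied** model minimizes $\mathcal L(\mathbf W\mathbf W^\top)$ over $\mathbf W\in\mathbb R^{n\times d}$, whose rows $\mathbf w_i$ are the embeddings. Its convex relaxation, which is exact for $d\ge n$, ranges over symmetric positive semidefinite (PSD) logits:

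$$\min_{\mathbf L\succeq0}\ \mathcal L(\mathbf L). \tag{3}$$

We denote the vertices of the regular polygon and their Gram matrix by

$$\mathbf v_i=(\cos i\theta,\ \sin i\theta),\qquad \mathbf C_{ij}=\langle\mathbf v_i,\mathbf v_j\rangle=\cos((i-j)\theta).$$

Thus $\mathbf C\succeq0$, and $\mathbf C\mathbf 1=\mathbf 0$ because the vertices sum to zero.

## 3 Preliminaries

The first fact is the usual diagonalization of circulant matrices by the orthogonal Fourier vectors $\mathbf f_m=(e^{\mathrm i mk\theta})_{k=0}^{n-1}$.

**Fact 1.** *A real symmetric matrix with entries $b_{i-j}$, indices modulo $n$, has eigenvalue $\lambda_m=\sum_k b_k\cos(mk\theta)$ on $\mathbf f_m$, for $m=0,\dots,n-1$. In particular, $\lambda_m=\lambda_{n-m}$.*

The second is the triangle inequality for the angle $\angle(\mathbf x,\mathbf y)=\arccos\langle\mathbf x,\mathbf y\rangle\in[0,\pi]$ between real unit vectors.

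**Fact 2.** *Any unit vectors satisfy $\angle(\mathbf x,\mathbf z)\le\angle(\mathbf x,\mathbf y)+\angle(\mathbf y,\mathbf z)$.*

This is classical, and in inner product spaces it is often attributed to Krein (see Castano et al., 2014). App. A.2 recalls its derivation from Cauchy–Schwarz.

## 4 Warm-up: The Second Fourier Mode

To certify that $t\mathbf C$ solves (3), we want the gradient $\mathbb S(t\mathbf C)-\mathbf Y$ to be PSD and orthogonal to $\mathbf C$. Write $\mathbb S(t\mathbf C)_{ij}=p_{i-j}$ and $s_m=\sum_kp_k\cos(mk\theta)$. Orthogonality means $s_1=\cos\theta$, which we can arrange by choosing $t$. By Fact 1, the PSD condition means $s_m\ge\cos(m\theta)$ for all $m$.

For $m=2$, this follows from $s_1=\cos\theta$ alone:

$$s_2=2\sum_kp_k\cos^2(k\theta)-1\ \ge\ 2s_1^2-1=\cos(2\theta).$$

Geometrically, two steps of angle $\theta$ on a sphere cover an angle of at most $2\theta$. Taking $m$ steps will handle the $m$-th mode.

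## 5 CE Loss

We now state the theorem, including the description of all minimizers.

**Theorem 5.1** (Behnia & Thrampoulidis, 2026, Thm. 5.3). *Let $n\ge5$. There is a unique $t^\star>0$ such that the minimizers of (3) are exactly the matrices*

$$\mathbf L_{ij}=t^\star\cos\big(2\pi(i-j)/n\big)+a,\qquad a\ge0. \tag{4}$$

*For $a=0$, this matrix has rank 2, with $\lambda_1=\lambda_{n-1}=nt^\star/2$ and all other eigenvalues zero. For every $d\ge2$, the embeddings*

$$\mathbf w_i^\star=\sqrt{t^\star}\,\big(\cos(2\pi i/n),\ \sin(2\pi i/n)\big),$$

*padded with zeros, globally minimize the tied loss. Every global minimizer agrees with them up to an orthogonal transformation and, if $d\ge3$, a common third coordinate $\sqrt a$ that realizes the shift.*

The proof has three steps. We choose $t^\star$ so that $s_1=\cos\theta$. We then write $s_m=\langle\mathbf u_0,\mathbf u_m\rangle$ for unit vectors whose consecutive angles all equal $\theta$, and Fact 2 shows that the gradient is PSD. Finally, Jensen's inequality identifies all minimizers. See App. A.1 for the details.

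*Remark 5.2.* The equation for $t^\star$ and the spectral conditions in Sec. 4 appear in Behnia & Thrampoulidis (2026), and certifying optimality by a dual matrix is standard (Boyd & Vandenberghe, 2004). The angle bound is a form of a known principle: a characteristic function that is large at two points is large at their sum (Postnikova & Yudin, 1977). Our contribution is to notice that this principle gives exactly the bound that the cycle requires.

## 6 Discussion and Limitations

The argument gives a reason for the rank collapse. For any symmetric probability vector on the cycle, matching the first Fourier coefficient of the target forces every other coefficient to be at least its target value. Higher modes can enter PSD logits only with nonnegative weights, so adding them cannot lower the loss.

The gradient at the optimum can also be viewed as an equilibrium stress matrix of a regular polygon, with cables on the sides and struts on the diagonals. Connelly (1982) proved that such matrices are PSD for general convex polygons. We do not use that result, since Fact 2 suffices here. Our proof does depend on the target eigenvalues being exactly $\cos(m\theta)$, and we make no claim about other graphs, smoothed labels, or the dynamics of gradient descent.

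## A Proofs

### A.1 Proof of Thm. 5.1

**Step 1: The radius.** Consider the mean of $\cos(k\theta)$ under the probabilities $p_k\propto e^{t\cos(k\theta)}$, $k=0,\dots,n-1$. It is continuous in $t$, equals $0$ at $t=0$, and tends to $1$ as $t\to\infty$. Since $n\ge5$, we have $0<\cos\theta<1$, so the mean equals $\cos\theta$ at some $t^\star>0$. Fix the corresponding $p$, and set

$$s_m=\sum_kp_k\cos(mk\theta),\qquad \mathbf P=\mathbb S(t^\star\mathbf C).$$

Then $\mathbf P_{ij}=p_{i-j}=p_{j-i}$ and $s_1=\cos\theta$, so

$$\langle\mathbf P-\mathbf Y,\mathbf C\rangle=n(s_1-\cos\theta)=0. \tag{5}$$

**Step 2: The angles.** Define the unit vectors

$$\mathbf u_m=\big(\sqrt{p_k}\,\cos(mk\theta),\ \sqrt{p_k}\,\sin(mk\theta)\big)_{k=0}^{n-1}\in\mathbb R^{2n}.$$

They satisfy $\langle\mathbf u_r,\mathbf u_m\rangle=s_{m-r}$, so consecutive vectors make an angle of $\arccos s_1=\theta$. For $0\le m\le n/2$, Fact 2 gives $\angle(\mathbf u_0,\mathbf u_m)\le m\theta\le\pi$, and hence

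$$s_m\ge\cos(m\theta).$$

By Fact 1, every eigenvalue of $\mathbf P-\mathbf Y$ equals $s_m-\cos(m\theta)$ for some $m$ in this range. Therefore $\mathbf P-\mathbf Y\succeq0$.

**Step 3: The comparison.** Take any $\mathbf L\succeq0$ and put $\mathbf D=\mathbf L-t^\star\mathbf C$. By (2),

$$\begin{aligned}
\mathcal L(\mathbf L)-\mathcal L(t^\star\mathbf C)
&=\sum_j\log\Big(\sum_i\mathbf P_{ij}\,e^{\mathbf D_{ij}}\Big)-\langle\mathbf Y,\mathbf D\rangle\\
&\ge\langle\mathbf P-\mathbf Y,\mathbf D\rangle &&\text{(Jensen in each column)}\\
&=\langle\mathbf P-\mathbf Y,\mathbf L\rangle &&\text{(by (5))}\\
&\ge0 &&\text{(both matrices are PSD).}
\end{aligned}$$

So $t^\star\mathbf C$ is a minimizer. If $\mathbf L$ is also a minimizer, then Jensen's inequality is tight in each column. All $\mathbf P_{ij}$ are positive, so each column of $\mathbf D$ is constant. As $\mathbf D$ is symmetric, $\mathbf D=a\mathbf 1\mathbf 1^\top$ for some $a$, and $an^2=\mathbf 1^\top\mathbf L\mathbf 1\ge0$.

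Conversely, adding $a\mathbf 1\mathbf 1^\top$ with $a\ge0$ preserves both feasibility and the softmax. The minimizers are therefore exactly (4). This set determines $t^\star$, since $\mathbf C$ is not constant.

**Spectrum and embeddings.** The identity $\mathbf C=\frac12(\mathbf f_1\mathbf f_1^*+\mathbf f_{n-1}\mathbf f_{n-1}^*)$ gives the stated eigenvalues. The vectors $\sqrt{t^\star}\mathbf v_i$ have Gram matrix $t^\star\mathbf C$, so the tied model attains the minimum of (3) for every $d\ge2$. Hence $\mathbf W$ is optimal exactly when $\mathbf W\mathbf W^\top$ has the form (4), which is the Gram matrix of the vectors $(\sqrt{t^\star}\mathbf v_i,\sqrt a)$. Its rank is 3 when $a>0$, so that case requires $d\ge3$. A Gram matrix determines its vectors up to an orthogonal transformation, which completes the proof. $\square$

### A.2 Proof of Fact 2

Let $\alpha=\angle(\mathbf x,\mathbf y)$ and $\beta=\angle(\mathbf y,\mathbf z)$. We may assume $\alpha+\beta\le\pi$, since no angle exceeds $\pi$. The components of $\mathbf x$ and $\mathbf z$ orthogonal to $\mathbf y$ have norms $\sin\alpha$ and $\sin\beta$. By Cauchy–Schwarz,

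$$\langle\mathbf x,\mathbf z\rangle\ge\cos\alpha\cos\beta-\sin\alpha\sin\beta=\cos(\alpha+\beta).$$

Cosine is decreasing on $[0,\pi]$, so $\angle(\mathbf x,\mathbf z)\le\alpha+\beta$. $\square$
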